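# Multi-Level Imperfect-Recall Abstraction with Bounds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large imperfect-information games are commonly solved through an imperfect-recall abstraction. Bounds are known for the quality of a given abstraction, but efficient algorithms for choosing one have approximation guarantees only at a single level of the game tree. We give the first polynomial-time algorithm that abstracts all rounds, for both players of a zero-sum card game, with a guarantee relative to the best abstraction of the same size. The cards may be arbitrarily correlated. The output has $k$ buckets per round, serves every betting structure, and can be solved by a linear program whose size is polynomial in $k$ and the betting structure.

For a game with $T$ rounds, if some $k$-bucket abstraction has total transition, distribution and reward error $\epsilon$, then equilibria of our abstraction have regret $O(T(\epsilon\log k)^{1/3})$ in the original game. We also compete with true solution quality. If some $k$-bucket model merely preserves the value of every betting structure to within $\epsilon$, the regret is $O(T^2\log^2 k\cdot\epsilon^{1/(6T)})$. The main new step is a convex program that removes the dependence of each player's abstraction on the other's. Finally, we show that our randomized strategy mappings can make the regret arbitrarily small with a bounded number of buckets in games where merging hands requires linearly many.

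## 1 Introduction

Equilibrium computation in a large extensive-form game usually has three stages. One builds a smaller game, solves it, and maps the solution back. In card games the first stage groups the hands of each round into buckets. The abstractions used in practice have imperfect recall: a player keeps her current bucket and forgets the earlier ones [25, 9]. The quality of the final strategy depends on the buckets in a delicate way, and even refining them can make it worse [24].

Gilpin and Sandholm [11] gave a lossless abstraction algorithm based on isomorphisms. For lossy abstraction, Lanctot et al. [19] bounded the regret of counterfactual regret minimization in skew well-formed games, and Kroer and Sandholm [16, 17, 18] proved bounds that do not depend on the solver. These results evaluate an abstraction that is already in hand. Much less is known about finding one. Kroer and Sandholm [17] showed that minimizing their imperfect-recall bound is NP-hard, and gave a 2-approximation for a class of single-level problems. They observed that this guarantee does not carry across levels, and left multi-level abstraction to integer programming, search or greedy methods. Čermák, Lisý and Bošanský [4] refine an abstraction until it is accurate, without comparing its size to the optimum. Clustering methods such as [9, 7, 20] are evaluated experimentally. To our knowledge, no polynomial-time algorithm has been shown to compete with the best lossy multi-level abstraction.

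The main obstacle is circular. Two hands of one player are similar when they give similar beliefs about the outcome and about the *opponent's buckets*. The opponent's buckets are judged in the same way against hers. So there is no fixed distance under which to cluster.

We break this circle for two-player zero-sum games in which the deal does not depend on the betting. Consider the distributions of cards that *either* player could approximately produce alone, by adding noise to her own hand. Neither player gains from noise in her own hand, so all these distributions are nearly equivalent to the true one. They form a convex set, and we choose its member of least mutual information. We prove that in this member, a good joint abstraction gives good clusterings for each player against an *unabstracted* opponent. It then suffices to solve one metric $k$-median problem for each player and round.

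With $T$ rounds, $k$ buckets and $\ell=1+\ln k$, the resulting equilibria have regret

$$O\Big(\min\big\{\,T(\ell\,\epsilon_k)^{1/3},\ \ T^2\ell^2\,\mathrm{OPT}_k^{1/(6T)}\big\}\Big)$$

in the original game, up to numerical precision. Here $\epsilon_k$ is the least error of any bucketing, measured by card-level counterparts of the error terms of [17]. The quantity $\mathrm{OPT}_k$ is, within a factor of two, the least worst-case regret of any $k$-bucket model under any betting-independent strategy mapping. Neither bound depends on the number of hands or on the betting structure. We also show that $\mathrm{OPT}_k$ can be arbitrarily small while $\epsilon_k$ stays bounded away from zero.

Several of our ingredients come from earlier work. Pęski [21] and Gensbittel, Pęski and Renault [10] compare two *given* one-round information structures by garblings, and Proposition 1 is the multi-round form of their theorem. Our clustering distance is the nested distance of Pflug and Pichler [22], a relative of bisimulation metrics [6] and of the potential-aware distance of Ganzfried and Sandholm [9]. Our convex set is an approximate, causal analogue of fractional automorphisms [12]. Our use of information as a potential is in the spirit of Tao [23].

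## 2 Card games and abstraction concepts

A *hand tree* $X$ is a finite rooted tree with all leaves at depth $T$. Its leaves are *hands*. For a hand $x$, the ancestor $x_t\in X_t$ at depth $t$ is what the player has seen by round $t$. Let $\Theta$ be a finite set of *outcomes* with a metric bounded by 1. A *deal* is a distribution $\mu$ over triples $(x,y,\theta)$ consisting of a hand for each player and an outcome. No independence is assumed, and a public card is simply part of both hands. Nodes of probability zero are ignored. In poker, $\theta$ is the showdown result, with the discrete metric.

A *betting structure* $G$ is a finite two-player extensive-form game with perfect recall. It may have hidden actions and chance moves of its own. Each information set has a round in $\{0,\dots,T\}$, and rounds do not decrease along a path. At leaf $z$, Player 2 pays Player 1 an amount $u(z,\theta)\in[0,1]$ that is 1-Lipschitz in $\theta$.

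In the game $G[\mu]$, nature draws $(x,y,\theta)\sim\mu$ and then $G$ is played. In round $t$, Player 1 also sees $x_t$ and Player 2 also sees $y_t$. We write $U_\mu$ for the expected payment and $\operatorname{val}G[\mu]$ for the value. The *regret* of a profile is the sum of the two players' regrets,

$$\max_{\sigma_1'}U_\mu(\sigma_1',\sigma_2)-\min_{\sigma_2'}U_\mu(\sigma_1,\sigma_2').$$

### 2.1 Distances and causal maps

Call $g:\Omega\times\Theta\to[0,1]$ a *test* if it is 1-Lipschitz in $\theta$. For distributions on $\Omega\times\Theta$, let $\|\pi-\pi'\|$ be the maximum of $\langle g,\pi-\pi'\rangle$ over tests. We write $\pi\approx_\epsilon\pi'$ if this is at most $\epsilon$. For the discrete metric, and for distributions with no outcome coordinate, it is the total variation distance $\mathrm{TV}$. Three facts follow directly from the definition.

- **(N1)** The distance is at most $\mathrm{TV}(\pi,\pi')$, and at least the total variation distance between the $\Omega$-marginals.
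- **(N2)** Applying the same random map to the $\Omega$-coordinate of both distributions does not increase it.
- **(N3)** If $\pi$ and $\pi'$ have the same marginal on one coordinate of $\Omega$, their distance is the expected distance between the conditional laws given that coordinate.

A random map $q$ between hand trees is *causal* if the law of $q(x)_t$ depends only on $x_t$, for every $t$. A player can therefore sample $q(x)$ round by round. Causal maps are closed under composition, and form a polytope with a description of polynomial size.

We write $q\mu$ for the deal obtained by applying $q$ to Player 1's hand, and $\mu r$ for the deal obtained by applying $r$ to Player 2's. These two operations commute. In a product of maps, the one written next to the deal acts first.

A *stepwise coupling* of two random hands generates them round by round, so that each hand has its own correct transition law given the past of both. In such a coupling of $x$ and $b$, the hand $x$ is independent of $b_t$ given $x_t$, and vice versa. Hence the conditional law of either hand given the other is a causal map.

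### 2.2 Abstractions and their loss

**Definition 1.** An *abstraction* of $\mu$ is a deal $\nu$ together with causal maps $q,r$ from the hands of $\mu$ to those of $\nu$. Its *loss* is

$$L(\nu,q,r)=\max\Big\{\min_{\bar r}\|q\mu-\nu\bar r\|,\ \ \min_{\bar q}\|\mu r-\bar q\nu\|\Big\},$$

where $\bar q,\bar r$ range over causal maps from the hands of $\nu$ back to those of $\mu$.

A strategy $\sigma_1$ of $G[\nu]$ is *lifted* to the strategy $\sigma_1\circ q$ of $G[\mu]$, which samples $q(x)$ and follows $\sigma_1$. Player 2 uses $r$ in the same way.

### 2.3 Imperfect-recall abstractions

Abstract hands will be bucket sequences $b=(b(1),\dots,b(T))\in[k]^T$, so that $b_t$ is a prefix and $b(t)$ is the current bucket.

**Definition 2.** A deal $\nu$ has *width* $k$ if its hands lie in $[k]^T$, its hand marginals $\alpha,\beta$ are Markov chains, and

$$\nu(b,c,\theta)=\alpha(b)\,\beta(c)\,\gamma(b(T),c(T),\theta)$$

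for some function $\gamma$. Let $\mathrm{OPT}_k$ be the infimum of the loss over abstractions of $\mu$ of width $k$.

This is the familiar model with bucket transition tables and a bucket-against-bucket outcome table [2]. Given her current bucket, a player's earlier buckets tell her nothing more about the rest of the deal. Every deal with at most $k$ hands per player has width $k$ after relabeling. A deal of width $k$, however, may have $k^T$ hands per player.

**Definition 3.** A *bucketing* consists of maps $B_t:X_t\to[k]$ and $C_t:Y_t\to[k]$. Regard these as random variables under $\mu$, and let $B$ and $C$ be the full bucket sequences. Put

$$e_t=\mathbb E\,\big\|\mathrm{Law}(B_{t+1}\mid x_t)-\mathrm{Law}(B_{t+1}\mid B_t)\big\|\quad(1\le t<T),$$

$$e_T=\mathbb E\,\big\|\mathrm{Law}(C,\theta\mid x)-\mathrm{Law}(C,\theta\mid B_T)\big\|,$$

and define $e'_t$ in the same way for Player 2. The *error* of the bucketing is $\sum_{t=1}^T(e_t+e_t')$. Let $\epsilon_k$ be the least error of any bucketing.

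These terms play the role of the transition, distribution and reward errors of [17], without payoff scaling. As there, hands are compared only through the opponent's *abstract* history. We average over a bucket where [17] takes a maximum, and we require no bijection between subtrees.

A bucketing defines an *averaged deal* $\mu^{B,C}$ of width $k$. Let $\alpha$ be the Markov chain with initial law $\mathrm{Law}(B_1)$ and transitions $\mathrm{Law}(B_{t+1}\mid B_t)$. Let $S$ be the random map that sends $x$ to a sample of $\alpha$ conditioned on $b(T)=B_T(x)$. It need not be causal. Define $\beta$ and $S'$ likewise, and set $\mu^{B,C}=S\mu S'$.

## 3 Loss determines the regret of abstract equilibria

We first show that loss is the right quantity to minimize. The argument follows [10], with causal maps in place of garblings.

**Proposition 1.** *Let $(\nu,q,r)$ be an abstraction of $\mu$ with loss $L$.*

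1. *For every $G$, lifting a profile from $G[\nu]$ to $G[\mu]$ increases its regret by at most $2L$.*
2. *For some $G$, some exact equilibrium of $G[\nu]$ has regret at least $L$ after lifting.*
3. $\min_{q,r}L(\nu,q,r)=\max_G|\operatorname{val}G[\mu]-\operatorname{val}G[\nu]|$.

*Proof.* For fixed strategies, the expected payment given the hands and the outcome is a test. Let $\bar r$ attain the first minimum in Definition 1. For any strategy $\sigma_2'$ of $G[\mu]$,

$$U_\mu(\sigma_1\circ q,\sigma_2')=U_{q\mu}(\sigma_1,\sigma_2')\ge U_{\nu\bar r}(\sigma_1,\sigma_2')-L=U_\nu(\sigma_1,\sigma_2'\circ\bar r)-L.$$

So lifting worsens Player 1's guarantee by at most $L$. The same holds for Player 2. This proves part 1, and shows that the values differ by at most $L$.

Given a test $g(b,y,\theta)$, let $G_g$ be the following betting structure. Round by round, Player 1 secretly reports an abstract hand $b$ and Player 2 secretly reports a real hand $y$. The payment is $g(b,y,\theta)$. Strategies are exactly causal maps. Player 1 can report truthfully in $G_g[\nu]$, and Player 2 can do so in $G_g[\mu]$.

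For part 2, assume by symmetry that $L=\min_{\bar r}\|q\mu-\nu\bar r\|$. The minimax theorem gives a test $g$ for which $v=\min_{\bar r}\langle g,\nu\bar r\rangle$ equals $\langle g,q\mu\rangle+L$. Add to $G_g$ an option for Player 2 to quit in round 0 and pay $v$. Truthful reporting by Player 1 and quitting by Player 2 form an equilibrium under $\nu$. After lifting, Player 2 can pay only $v-L$ by staying in and reporting truthfully.

For part 3, truthful reporting gives

$$\operatorname{val}G_g[\nu]-\operatorname{val}G_g[\mu]\ge\min_{q,\bar r}\langle g,\nu\bar r-q\mu\rangle .$$

By the minimax theorem, the maximum of the right side over $g$ is $\min_{q,\bar r}\|q\mu-\nu\bar r\|$. Exchanging the players handles the other term of the loss, which involves only $r$ and $\bar q$. ∎

General imperfect-recall games are NP-hard to solve [14]. For deals of width $k$, a standard adaptation of the sequence form [15] avoids this difficulty. The proof is in Appendix A.

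**Proposition 2.** *If $\nu$ has width $k$, then $G[\nu]$ has an equilibrium in which each action distribution depends only on the information set of $G$ and the current bucket. It can be found by a linear program with $O(k|G|)$ variables and constraints.*

We will treat our two benchmarks through one object. A *witness of accuracy* $\epsilon$ is a deal $\nu$ of width $k$ with causal maps $q,r,\bar q,\bar r$ such that

$$q\mu\approx_\epsilon\nu\bar r,\qquad \mu r\approx_\epsilon\bar q\nu,$$

and each of the four maps carries the hand marginal on its domain *exactly* to the hand marginal on its range.

**Proposition 3.** *An abstraction of width $k$ and loss $\epsilon$ yields a witness of accuracy $5T\epsilon$. A bucketing with error $\epsilon$ yields a witness of accuracy $2\epsilon$ with $\nu=\mu^{B,C}$, in which $q(x)=B$ except with probability $\sum_{t<T}e_t$, and likewise for $r$.*

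The proof, by stepwise couplings, is in Appendix B. In particular, $\mathrm{OPT}_k\le2\epsilon_k$.

## 4 An algorithm for all levels

For $s\ge0$, let $\mathcal C_s$ be the set of deals $\mu'$ that have the same hand trees and hand marginals as $\mu$, and satisfy

$$\mu'\approx_s A\mu\quad\text{and}\quad\mu'\approx_s\mu A'$$

for some causal maps $A:X\to X$ and $A':Y\to Y$. The set of pairs $(s,\mu')$ with $\mu'\in\mathcal C_s$ is convex, and $\mu\in\mathcal C_0$. Define

$$\Phi(\mu')=I(x;y,\theta)+I(y;x,\theta),$$

where mutual information is computed under $\mu'$, in nats. Both terms are convex in $\mu'$ when the hand marginals are fixed. Neither increases when a random map is applied to a hand.

For a given $s\in(0,1]$, the algorithm has three steps.

**Step 1 (decouple).** Find $\mu'\in\mathcal C_s$, together with its maps $A,A'$, that minimizes $\Phi$ to within $s^2$.

**Step 2 (cluster).** Let $m_x$ be the law of $(y,\theta)$ given $x$ under $\mu'$. Put $d_T(x,\tilde x)=\|m_x-m_{\tilde x}\|$. For $t<T$, let $d_t(x_t,\tilde x_t)$ be the earth mover's distance between the child distributions of $x_t$ and $\tilde x_t$, with ground distance $d_{t+1}$. Each $d_t$ is a pseudometric bounded by 1. For each $t$ separately, compute a 7-approximate $k$-median clustering $B_t$ of $(X_t,d_t)$, with nodes weighted by their probabilities [5]. Compute $C_t$ in the same way for Player 2.

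**Step 3 (average and track).** Output $\nu=(\mu')^{B,C}$. Define a random map $p$ from hands to bucket sequences as follows. Set $z_1'=x_1$ and $b(1)=B_1(z_1')$. Given $x_t$ and $b(t)$, draw a fresh node $z_t$ from bucket $b(t)$, with probability proportional to its weight. When $x_{t+1}$ arrives, draw a child $z'_{t+1}$ of $z_t$ from the optimal transport plan between the children of $x_t$ and of $z_t$, conditioned on $x_{t+1}$. Set $b(t+1)=B_{t+1}(z'_{t+1})$. Define $p'$ likewise. Player 1's lifting map is $A$ followed by $p$, and Player 2's is $A'$ followed by $p'$.

To see the purpose of Step 1, add to any deal an irrelevant public card with many values. Hands with different public cards give beliefs with disjoint supports, so they are at distance 1 and clustering fails. But either player can replace her copy of that card by a fresh one, and both obtain the same deal. Step 1 finds such simplifications even when they are approximate and spread over many rounds.

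Let $w_t=\mathbb E\,d_t(x_t,\tilde x_t)$, where $\tilde x_t$ is a fresh sample from the bucket of $x_t$. Let $W=\sum_tw_t$, and define $W'$ likewise for Player 2. These computable quantities certify the output.

**Theorem 1.** *For any $\mu'\in\mathcal C_s$ and any bucketing, the abstraction of Step 3 has loss at most $s+W+W'$.*

*Proof.* Draw $x$ from its marginal and run $p$. Given $(x_t,b_t)$, the node $x_{t+1}$ has its true transition law, and $b(t+1)$ has the transition law of $\alpha$. So $(x,b)$ is a stepwise coupling. Hence $p$ is causal, and so is the conditional law $\bar p$ of $x$ given $b$.

By induction, $z_t$ and $z_t'$ have the same law as $x_t$. Thus $\mathbb E\,d_t(z_t',z_t)=w_t$. The transport plan gives $\mathbb E\,d_{t+1}(x_{t+1},z'_{t+1})=\mathbb E\,d_t(x_t,z_t)$. By the triangle inequality, $\mathbb E\,d_T(x,z_T)\le W$.

Let $\bar m_j$ be the weighted average of $m_x$ over final bucket $j$. Averaging over $z_T$ gives $\mathbb E\|m_x-\bar m_{b(T)}\|\le W$. Now extend $(x,b)$ in two ways, by drawing $(y,\theta)$ from $m_x$ or from $\bar m_{b(T)}$. By (N3), the two joint laws are within $W$. Dropping $x$, or dropping $b$, gives

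$$p\mu'\approx_W S\mu',\qquad \mu'\approx_W\bar pS\mu'.$$

The corresponding statements hold for Player 2. Using (N2),

$$pA\mu\approx_s p\mu'\approx_W S\mu'\approx_{W'}S\mu'S'\bar p'=\nu\bar p'.$$

The other term of the loss is symmetric. ∎

## 5 The algorithm competes with every abstraction

It remains to show that $W$ and $W'$ are small whenever a good abstraction exists. We argue for Player 1, and write $\ell=1+\ln k$ throughout.

The first proposition is the central one. After Step 1, the final bucket of *any* accurate witness predicts the player's belief about the opponent's entire hand, although the algorithm never sees the witness.

**Proposition 4.** *Take a witness of accuracy $\epsilon$, and let $s\in(0,1]$ satisfy $s^3\ge8\epsilon\ell$. Let $\mu'$ be the output of Step 1. Draw $(x,y,\theta)\sim\mu'$, then $b\sim q(x)$, then $x'\sim\bar q(b)$. There are distributions $n_1,\dots,n_k$ on $Y\times\Theta$ such that*

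$$\mathbb E\|m_x-n_{b(T)}\|\le3s,\qquad \mathbb E\|m_{x'}-n_{b(T)}\|\le6s.$$

*Proof.* Let $\varphi(s)$ be the minimum of $\Phi$ over $\mathcal C_s$. It is a convex, nonincreasing, nonnegative function.

The deal $\bar q\nu\bar r$ has the hand marginals of $\mu$, and

$$\bar qq\mu\approx_\epsilon\bar q\nu\bar r\approx_\epsilon\mu r\bar r.\tag{1}$$

So it lies in $\mathcal C_\epsilon$. Under $\nu$ we have $I(b;c,\theta)=I(b(T);c,\theta)\le\ln k$, and similarly for Player 2. Hence $\varphi(\epsilon)\le\Phi(\nu)\le2\ell$. Since $\epsilon\le s/2$, convexity gives

$$\varphi(s)-\varphi(s+2\epsilon)\le2\epsilon\,\frac{\varphi(\epsilon)-\varphi(s)}{s-\epsilon}\le\frac{8\epsilon\ell}{s}\le s^2 .$$

Therefore

$$\Phi(\pi)\ge\Phi(\mu')-2s^2\quad\text{for every }\pi\in\mathcal C_{s+2\epsilon}.\tag{2}$$

Let $K=\bar qq$. This map preserves the law of $x$. We have $K\mu'\approx_sKA\mu$, and by (1),

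$$K\mu'\approx_sK\mu A'\approx_{2\epsilon}\mu r\bar rA'.$$

Thus $K\mu'\in\mathcal C_{s+2\epsilon}$. We now apply (2) twice.

First take $\pi=K\mu'$. The second term of $\Phi$ does not increase under $K$, so

$$I(x;y,\theta)-I(b;y,\theta)\le I(x;y,\theta)-I(x';y,\theta)\le2s^2.$$

Let $\hat m_b$ and $\hat m_{x'}$ be the conditional laws of $(y,\theta)$ given $b$ and given $x'$. The two differences above equal $\mathbb E\,\mathrm{KL}(m_x\,\|\,\hat m_b)$ and $\mathbb E\,\mathrm{KL}(m_x\,\|\,\hat m_{x'})$. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, yields

$$\mathbb E\|m_x-\hat m_b\|\le s,\qquad\mathbb E\|m_x-\hat m_{x'}\|\le s.\tag{3}$$

Next take $\pi=(\mu'+K\mu')/2$. Since $\Phi(K\mu')\le\Phi(\mu')$, we get

$$\tfrac12\Phi(\mu')+\tfrac12\Phi(K\mu')-\Phi(\pi)\le2s^2.$$

The second term of $\Phi$ contributes a nonnegative amount to the left side. The three deals share the law of Player 1's hand and the law of $(y,\theta)$. So the first term contributes

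$$\tfrac12\mathrm{KL}(\mu'\,\|\,\pi)+\tfrac12\mathrm{KL}(K\mu'\,\|\,\pi)\ge\tfrac12\mathrm{TV}(\mu',K\mu')^2 .$$

Hence $K\mu'\approx_{2s}\mu'$. By (N3), $\mathbb E\|\hat m_{x'}-m_{x'}\|\le2s$. Together with (3), this gives $\mathbb E\|m_x-m_{x'}\|\le3s$.

Finally, $q\mu'\approx_sq\mu A'\approx_\epsilon\nu\bar rA'$. In the first and last of these deals, $b$ has law $\alpha$. In the last, the law of $(y,\theta)$ given $b$ depends only on $b(T)$. Call it $n_{b(T)}$. By (N3), $\mathbb E\|\hat m_b-n_{b(T)}\|\le s+\epsilon\le2s$. Both claims now follow from the triangle inequality. ∎

To pass from the last round to earlier ones, we use fractional bucketings. A *labeling* consists of maps $\lambda_t:X_t\to\Delta([k])$ and centers $v_t(1),\dots,v_t(k)$. The centers lie in $\Delta(Y\times\Theta)$ for $t=T$, and in $\Delta([k])$ for $t<T$. The *features* of the labeling are

$$f_T(x)=m_x,\qquad f_t(x_t)=\mathbb E[\lambda_{t+1}(x_{t+1})\mid x_t]\quad(t<T),$$

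and its *cost* is

$$\sum_{t=1}^T\mathbb E\sum_j\lambda_t(x_t)_j\,\|f_t(x_t)-v_t(j)\|.$$

**Proposition 5.** *If a labeling of cost $R$ exists, then Step 2 produces $W\le28TR$.*

*Proof.* Add $k$ artificial nodes at each level. At level $T$, node $j$ has belief $v_T(j)$. At level $t<T$, it moves to the artificial nodes of the next level according to $v_t(j)$. The recursion of Step 2 extends $d_t$ to these nodes. Put $R_t=\mathbb E\sum_j\lambda_t(x_t)_j\,d_t(x_t,j)$. Then $R_T$ is the last term of the cost.

For $t<T$, transport the children of $x_t$ to artificial nodes according to $\lambda_{t+1}$. This produces the distribution $f_t(x_t)$, at expected cost $R_{t+1}$. Transporting that distribution to $v_t(j)$ costs at most $\|f_t(x_t)-v_t(j)\|$. So $R_t-R_{t+1}$ is at most the $t$-th term of the cost, and $R_t\le R$ for all $t$.

Replacing each artificial node by its nearest real node gives a $k$-median solution of cost at most $2R$. Step 2 therefore finds one of cost at most $14R$, and $w_t\le28R$ by the triangle inequality. ∎

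An accurate bucketing gives a cheap labeling at once. A general witness is harder to use, because $x_t$ may predict future buckets much better than $b_t$ does. We must exploit the fact that the round trip $x\to b\to x'$ loses almost nothing. A qualitative statement of this kind is the equivalence of causal and nested topologies [1]. For a quantitative one we need a smooth version of the minimum-distance rule of Yatracos [26], constructed in Appendix C.

**Proposition 6.** *Let $v(1),\dots,v(k)$ be points of $\Delta(Y\times\Theta)$ or of $\Delta([k])$, and let $\Lambda>0$. There is a map $\psi$ from that simplex to $\Delta([k])$ such that, for all points $f,f'$ and every random point $F$:*

1. $\sum_j\psi(f)_j\|f-v(j)\|\le3\min_j\|f-v(j)\|+3\ell/\Lambda$;
2. $\|\psi(f)-\psi(f')\|\le\Lambda\|f-f'\|$;
3. $\|\mathbb E\psi(F)-\psi(\mathbb EF)\|\le\Lambda^2\,\mathbb E\|F-\mathbb EF\|^2$.

**Proposition 7.** *Under the hypotheses of Proposition 4, there is a labeling of cost at most $36\,T\ell^{3/2}s^{1/(2T)}$.*

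*Proof.* Let $\Lambda=s^{-1/(2T)}/\sqrt{2\ell}$. If $\Lambda<1$, the claimed bound exceeds $T$ and any labeling will do. So assume $\Lambda\ge1$.

Start from $v_T(j)=n_j$ and work backward. Let $\psi_t$ be the map of Proposition 6 for the centers $v_t$, and put

$$\lambda_t=\psi_t\circ f_t,\qquad v_{t-1}(i)=\mathbb E\big[\psi_t(v_t(b(t)))\mid b(t-1)=i\big].$$

With $x,b,x'$ as in Proposition 4, write

$$F_t=f_t(x_t),\quad V_t=v_t(b(t)),\quad F_t'=f_t(x_t'),\quad \bar F_t=\mathbb E[F_t\mid b_t],\quad\bar V_t=\mathbb E[V_t\mid x_t'].$$

We track a bias and a variance:

$$a_t=\mathbb E\|\bar F_t-V_t\|+\mathbb E\|\bar V_t-F_t'\|,\qquad \omega_t=\mathbb E\|F_t-\bar F_t\|^2+\mathbb E\|V_t-\bar V_t\|^2 .$$

Proposition 4 and Jensen's inequality give $a_T\le9s$. Since all distances are at most 1, the triangle inequality then gives $\omega_T\le18s$.

*Bias controls variance.* Let $t<T$. For $f\in\Delta([k])$, let $h(f)$ be the entropy of the equal mixture of $f$ and the uniform distribution. Any two partial derivatives of $h$ differ by at most $\frac12\ln(k+1)$, so $h$ is $(\ell/2)$-Lipschitz in total variation. Pinsker's inequality gives

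$$\mathbb Eh(\bar F_t)-\mathbb Eh(F_t)\ge\tfrac12\mathbb E\|F_t-\bar F_t\|^2,\qquad \mathbb Eh(\bar V_t)-\mathbb Eh(V_t)\ge\tfrac12\mathbb E\|V_t-\bar V_t\|^2 .$$

Add these, and use the fact that $F_t$ and $F_t'$ have the same law:

$$\tfrac12\omega_t\le\mathbb E[h(\bar F_t)-h(V_t)]+\mathbb E[h(\bar V_t)-h(F_t')]\le\tfrac\ell2a_t .\tag{4}$$

*One round back.* Since $q$ is causal, $\bar F_{t-1}=\mathbb E[\psi_t(F_t)\mid b_{t-1}]$. Since $b$ is Markov, $V_{t-1}=\mathbb E[\psi_t(V_t)\mid b_{t-1}]$. By Jensen's inequality and parts 2 and 3 of Proposition 6,

$$\mathbb E\|\bar F_{t-1}-V_{t-1}\|\le\mathbb E\big\|\mathbb E[\psi_t(F_t)\mid b_t]-\psi_t(V_t)\big\|\le\Lambda^2\,\mathbb E\|F_t-\bar F_t\|^2+\Lambda\,\mathbb E\|\bar F_t-V_t\|.$$

Since $\bar q$ is causal, $\bar V_{t-1}=\mathbb E[\psi_t(V_t)\mid x'_{t-1}]$. Since $x'$ has the law of $x$, we also have $F'_{t-1}=\mathbb E[\psi_t(F_t')\mid x'_{t-1}]$. The same argument therefore bounds the other half of $a_{t-1}$, and

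$$a_{t-1}\le\Lambda^2(a_t+\omega_t).\tag{5}$$

By (4) and (5), each step backward multiplies $a_t+\omega_t$ by at most $2\ell\Lambda^2=s^{-1/T}$. Hence $a_t+\omega_t\le27s^{1/T}$ for all $t\ge1$, and

$$\mathbb E\|F_t-V_t\|\le\sqrt{\omega_t}+\min\{1,a_t\}\le2\sqrt{27}\,s^{1/(2T)}.$$

The point $V_t$ is one of the centers. By part 1 of Proposition 6, the $t$-th term of the cost is at most

$$6\sqrt{27}\,s^{1/(2T)}+3\ell/\Lambda\le36\,\ell^{3/2}s^{1/(2T)}.\qquad∎$$

We can now prove the main result. Given a precision $\delta\in(0,1)$, the full algorithm runs Steps 1–3 for $s=1,\frac12,\frac14,\dots$. It stops at the first $s$ with $s^{1/(2T)}\le\delta/(2100\,T^2\ell^2)$, and returns the abstraction with the smallest certificate $s+W+W'$.

**Theorem 2.** *Given a deal and an outcome metric with rational entries, the algorithm runs in time polynomial in the input size, $k$ and $\log(1/\delta)$. It returns an abstraction of width $k$ with loss at most*

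$$\delta+O\Big(\min\big\{\,T(\ell\,\epsilon_k)^{1/3},\ \ T^2\ell^2\,\mathrm{OPT}_k^{1/(6T)}\big\}\Big).$$

*For $T=1$, the loss is at most $\delta+O((\ell\,\mathrm{OPT}_k)^{1/3})$. The hidden constants are absolute. For every betting structure, every equilibrium of the abstraction has regret at most twice this loss in the original game.*

*Proof.* Given a witness of accuracy $\epsilon$, consider the smallest $s$ tried by the algorithm with $s^3\ge8\epsilon\ell$. If there is none, the bound we want exceeds a positive constant, and it holds because loss is at most 1. Otherwise, either $s<4(\epsilon\ell)^{1/3}$ or $s$ is the last value tried. If both players have labelings of cost at most $R$, then Proposition 5 bounds the certificate by $s+56TR$. By Theorem 1, this bounds the loss of the output.

For the first bound, take an optimal bucketing $(B^*,C^*)$ and its witness of accuracy $2\epsilon_k$. Let $\lambda_t$ be the point mass at $B^*_t$. Let $v_t(j)=\mathrm{Law}(B^*_{t+1}\mid B^*_t=j)$ for $t<T$, and $v_T(j)=n_j$. The rounds before $T$ cost at most $\epsilon_k$ in total. By Propositions 3 and 4, round $T$ costs at most $3s+\epsilon_k$. So $R\le4s$, and the certificate is at most $225\,Ts$.

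For the second bound, take an abstraction of width $k$ and loss $L$, and its witness of accuracy $5TL$. By Proposition 7, the certificate is at most $2100\,T^2\ell^{3/2}s^{1/(2T)}$. If $s<4(5TL\ell)^{1/3}$, then $s^{1/(2T)}=O(\ell^{1/6}L^{1/(6T)})$. Now let $L$ decrease to $\mathrm{OPT}_k$. When $T=1$, we may instead label each hand by its nearest $n_j$, which costs at most $3s$.

In each case, the certificate is at most $\delta$ if $s$ is the last value tried. The statement about regret is Proposition 1.

For the running time, both $\log(1/s)$ and the number of values tried are $O(T\log(2T\ell/\delta))$. By linear programming duality, $\mathcal C_s$ is the projection of a polyhedron with a description of polynomial size. Step 1 minimizes an explicit convex function over it, which the ellipsoid method does in polynomial time [13]. Steps 2 and 3 solve polynomially many linear programs and $2T$ instances of metric $k$-median. The bit length of the distances grows only additively from one level to the next. ∎

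The running time does not involve the betting structure. That enters only through the linear program of Proposition 2, whose dimensions do not depend on the number of hands.

## 6 Merging hands is not enough

The usual approach merges hands, solves the merged game, and plays the strategy of one's bucket. For one round, this is the abstraction $(\mu^{B,C},B,C)$, which we call a *merging*. Our algorithm also alters the deal and randomizes the mapping. The next result shows that no algorithm restricted to mergings, however slow, can have the guarantee of Theorem 2.

**Theorem 3.** *For every prime $N$ there is a one-round deal with $N$ hands per player such that $\mathrm{OPT}_k\le7/\sqrt k$ for all $k\le N$, while every merging with fewer than $N/6$ buckets per player has loss at least $1/256$.*

*Proof.* Let $x,y$ be independent and uniform in $\mathbb Z_N=\{0,\dots,N-1\}$. The outcome is $\theta=(y-x,\chi)$, where $\chi$ is a coin that equals 1 with probability $x/N$. The metric is discrete.

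*Upper bound.* Let $M=\lceil N/\sqrt k\rceil$, and let $\eta$ be uniform in $\{0,\dots,M-1\}$. Let $\mu'$ be the same deal with outcome $(y-x+\eta,\chi)$. Player 2 produces $\mu'$ exactly by subtracting $\eta$ from his hand. Player 1 produces it by adding $\eta$ to hers, except that the bias of the coin changes by at most $2M/N$ on average. So $\mu'\in\mathcal C_{2M/N}$.

Cut $\{0,\dots,N-1\}$ into $k$ intervals of diameter at most $N/k$. Under $\mu'$, two hands in one interval have beliefs within $N/(kM)+1/k$ for Player 1, and within $N/(kM)$ for Player 2. Theorem 1 gives loss at most $2M/N+3/\sqrt k\le7/\sqrt k$.

*Lower bound.* Suppose that a merging with fewer than $N/6$ buckets per player has loss $L<1/256$, attained by $\bar q,\bar r$. Let $\hat x\sim\bar q(B(x))$ and $\hat y\sim\bar r(C(y))$. Let $M_B$ be a median of the size of the bucket containing a uniform hand of Player 1, and define $M_C$ likewise. Buckets of size at most 3 hold fewer than half the hands, so $M_B,M_C\ge4$.

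Applying the test $(\chi-x/N)^2$ to $\mu C$ and $\bar q\nu$ shows that $\mathbb E(x/N-\hat x/N)^2\le L$. So the expected variance of $x/N$ within a bucket is at most $L$. A bucket of size $m$ has variance at least $(m^2-1)/(12N^2)$. If $M_B>N/2$, this forces $L\ge1/96$. Hence $M_B\le N/2$.

Define $D(\Delta)=\Pr_x[B(x+\Delta)\ne B(x)]$. This function is symmetric and subadditive on $\mathbb Z_N$. Under $B\mu$, Player 1's bucket always equals $B(y-\theta_1)$, where $\theta_1$ is the first coordinate of the outcome. Under $\nu\bar r$, this identity reads $B(x)=B(x+\hat y-y)$, and it fails with probability at most $L$. So $\mathbb ED(\hat y-y)\le L$. By subadditivity, $\mathbb ED(y-\tilde y)\le2L$, where $\tilde y$ is a fresh sample from the bucket of $y$.

Consequently, some $y$ in a bucket of size at least $M_C$ has $\mathbb E_{\tilde y}D(y-\tilde y)\le4L$. The set $P=\{\Delta:D(\Delta)\le8L\}$ thus has at least $M_C/2$ elements. Let $Q$ be the set of sums of eight elements of $P$. The Cauchy–Davenport theorem states that $|P_1+P_2|\ge\min\{N,|P_1|+|P_2|-1\}$ for nonempty subsets of $\mathbb Z_N$. As $M_C\ge4$, it gives $|Q|\ge\min\{N,2M_C\}$.

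On $Q$ we have $D\le64L<1/4$. On the other hand, at least half of the hands $x$ lie in buckets of size at most $M_B$. So the average of $D$ over $Q$ is at least $\frac12(1-M_B/|Q|)$. It follows that $|Q|<2M_B$, and so

$$\min\{N,2M_C\}<2M_B.$$

Since $M_B\le N/2$, we obtain $M_C<M_B$. Exchanging the players gives $\min\{N,2M_B\}<2M_C$, and hence $M_B<M_C$. This is a contradiction. ∎

By Proposition 3, these deals have $\epsilon_k\ge1/512$ for all $k<N/6$. Yet our algorithm returns an abstraction with loss $\delta+O(\ell^{1/3}k^{-1/6})$, however large $N$ is.

## 7 Discussion

We have shown that card abstraction for zero-sum games can be carried out for all rounds and both players in polynomial time, with no extra buckets and with a guarantee relative to the best abstraction. The argument separates two reasons why information can be discarded. Information that either player could cancel alone is removed by convex optimization, and what remains can be clustered.

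The result has limits. It gives a power of the optimal error rather than a constant multiple, and we do not know whether the exponents $1/3$ and $1/(6T)$ can be improved. The most interesting question is whether the second can be made independent of $T$. Loss is a worst case over all betting structures, including those with hidden actions, so a particular game may admit smaller abstractions than $\mathrm{OPT}_k$ suggests. Step 1 relies on the zero-sum assumption, and we do not treat action abstraction or signals that depend on actions.

Finally, the convex program is polynomial in the explicit deal, which is still very large for Texas Hold'em, and we report no experiments. Theorem 1 holds for any feasible deal and any bucketing. It can therefore certify heuristic versions of Steps 1 and 2, including existing potential-aware bucketings [8, 9].

## Appendix A. Proof of Proposition 2

Fix a strategy of Player 1 in $G[\nu]$. Let $I$ be one of her information sets in $G$, in round $t$. Let $\sigma(I,a\mid b)$ be the product of her action probabilities on the way to $I$ and including action $a$ there. It depends only on $b_t$. Put

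$$P(I,a,j)=\sum_{b:\,b(t)=j}\alpha(b)\,\sigma(I,a\mid b).$$

Round 0 has a single bucket, and the empty sequence has weight 1. Suppose that her last move before $I$ is $(I',a')$, in round $t'$. The Markov property gives

$$\sum_aP(I,a,j)=\sum_iP(I',a',i)\ \alpha\big(b(t)=j\mid b(t')=i\big).$$

Conversely, any nonnegative solution of these equations arises from the strategy that plays $a$ at $I$ with probability proportional to $P(I,a,b(t))$. This follows by induction along her sequences.

For a leaf $z$ of $G$, let $P_1(z,\cdot)$ be the vector $P$ at her last move before $z$, propagated to round $T$ by $\alpha$. Define $P_2$ in the same way. If $\pi_0(z)$ is the product of the chance probabilities of $G$ on the path to $z$, the expected payment is

$$\sum_{z,i,j,\theta}\pi_0(z)\,u(z,\theta)\,\gamma(i,j,\theta)\,P_1(z,i)\,P_2(z,j).$$

The game is thus a bilinear saddle-point problem over two polytopes with $O(k|G|)$ variables and constraints. Dualizing the inner problem gives the linear program. ∎

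## Appendix B. Proof of Proposition 3

*Abstractions.* Let $P,Q$ be two laws on one hand tree with $\mathrm{TV}(P,Q)\le\epsilon$. Couple them stepwise, using a maximal coupling of the child distributions for as long as the nodes agree. The probability of first disagreeing just below node $h$ is at most

$$\min\{P(h),Q(h)\}\cdot\mathrm{TV}\big(P(\cdot\mid h),Q(\cdot\mid h)\big)\le\sum_{h'\text{ child of }h}|P(h')-Q(h')|.$$

To check this inequality, suppose $P(h)\le Q(h)$. The left side is then $\sum_{h'}(P(h)Q(h'\mid h)-P(h'))^+$, and $P(h)Q(h'\mid h)\le Q(h')$. Summing over all nodes, we obtain a causal map that carries $P$ to $Q$ and changes the hand with probability at most $2T\epsilon$.

Take an abstraction of loss $\epsilon$, with minimizers $\bar q,\bar r$. By (N1), each of the four maps produces the desired marginal to within $\epsilon$. Follow each by the correction above. The two distances become at most $\epsilon+4T\epsilon\le5T\epsilon$.

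*Bucketings.* Let $\nu=\mu^{B,C}$, $\kappa=\sum_{t<T}e_t$ and $\kappa'=\sum_{t<T}e'_t$. Couple $x$ stepwise with $b\sim\alpha$. Start from $b(1)=B_1$, and couple $B_{t+1}$ with $b(t+1)$ maximally for as long as the two bucket sequences agree. Then $\Pr[b\ne B]\le\kappa$. Let $q,\bar q$ be the two causal maps of this coupling, and construct $r,\bar r$ in the same way. All four have exact marginals.

By (N3) and (N2), the law of $(B,C_T,\theta)$ is within $e_T$ of the law in which $(C_T,\theta)$ is drawn given $B_T$ alone. Replacing the law of $B$ by $\alpha$ changes it by at most a further $\kappa$, and produces the law of $(b,c(T),\theta)$ under $\nu$. Thus

$$\mathrm{Law}_\mu(B,C_T,\theta)\approx_{e_T+\kappa}\mathrm{Law}_\nu(b,c(T),\theta).$$

The variables $C_T$ and $c(T)$ have the same law. Writing $j=C_T(y)$ and using (N3), we get the following chain of distributions of $(b,y,\theta)$:

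$$q\mu\ \approx_\kappa\ \mathrm{Law}(B,y,\theta)\ \approx_{e_T'}\ \mu(y)\,\mathrm{Law}(B,\theta\mid C_T=j)\ \approx_{e_T+\kappa}\ \mu(y)\,\nu(b,\theta\mid c(T)=j)\ \approx_{\kappa'}\ \nu\bar r.$$

For the last step, note that $\nu\bar r$ can be sampled by drawing the coupled pair $(y,c)$ and then drawing $(b,\theta)$ given $c(T)$. The total is $2\kappa+\kappa'+e_T+e_T'\le2\epsilon$. The other distance is symmetric. ∎

## Appendix C. Proof of Proposition 6

For each ordered pair $(i,j)$, choose a test $\xi_{ij}$ with $\langle\xi_{ij},v(i)-v(j)\rangle=\|v(i)-v(j)\|$. With $\xi$ ranging over these $k^2$ tests, put

$$D_j(f)=\max_\xi\langle\xi,f-v(j)\rangle,\qquad g_j(f)=\ln\sum_\xi e^{\Lambda\langle\xi,f-v(j)\rangle},\qquad\psi(f)_j=\frac{e^{-g_j(f)}}{\sum_ie^{-g_i(f)}}.$$

Then $\Lambda D_j\le g_j\le\Lambda D_j+2\ln k$ and $D_j(f)\le\|f-v(j)\|$. The sum $\sum_j\psi_jg_j$ equals the entropy of $\psi$ minus $\ln\sum_ie^{-g_i}$, so it is at most $\ln k+\min_ig_i$ (see [3] for the standard facts about entropy used here and in Section 5). If $v(i)$ is a center nearest to $f$, it follows that

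$$\sum_j\psi(f)_jD_j(f)\le\|f-v(i)\|+3\ell/\Lambda.$$

The test $\xi_{ij}$ shows that $\|v(i)-v(j)\|\le\|f-v(i)\|+D_j(f)$. Hence $\|f-v(j)\|\le2\|f-v(i)\|+D_j(f)$. Averaging over $j$ proves part 1.

Now differentiate along the segment from $f$ to $f'$, parametrized by $[0,1]$, and put $\zeta=\Lambda\|f'-f\|$. The first two derivatives of $g_j$ are the mean and the variance of a random variable bounded by $\zeta$ in absolute value. So $|g_j'|\le\zeta$ and $0\le g_j''\le\zeta^2$. With bars and variances taken under $\psi$,

$$\psi_j'=-\psi_j\,(g_j'-\overline{g'}),\qquad\psi_j''=\psi_j\Big[(g_j'-\overline{g'})^2-\mathrm{Var}(g')-(g_j''-\overline{g''})\Big].$$

Therefore $\sum_j|\psi_j'|\le\zeta$ and $\sum_j|\psi_j''|\le3\zeta^2$. The first bound gives part 2. The second shows that the first-order Taylor remainder is at most $\frac34\zeta^2$ in total variation. Expanding $\psi(F)$ around $\mathbb EF$, the linear term has mean zero, which gives part 3. ∎
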